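# Residual Instability of Log-Sum Regularization with Adaptive Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely state evolution (SE) describes log-sum regularized least squares under adaptive smoothing. This rule keeps the proximal operator continuous, but leaves a square-root singularity at its threshold. We determine the size of the resulting instability in terms of one explicit number $\Gamma$, computed from the SE fixed point. A smoothing margin of order $e^{-\Gamma}$ removes the instability. With a much smaller margin, successive iterates of approximate message passing (AMP) remain at mean squared distance of order $e^{-4\Gamma}$. Our main result concerns the optimization problem itself: among all vectors with the predicted mean squared error, the lowest cost exceeds the predicted cost by order $e^{-5\Gamma}$. For both quantities, we prove upper and lower bounds that agree up to factors polynomial in the parameters. In a small-noise regime, $\Gamma$ grows as the inverse square root of the regularization parameter, so the error of SE is nonzero but smaller than every power of that parameter.

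## I. Introduction

In compressed sensing, a sparse vector $\boldsymbol x^0\in\mathbb R^N$ is estimated from $M$ noisy measurements $\boldsymbol y=\boldsymbol A\boldsymbol x^0+\boldsymbol w$. Log-sum regularization [3] does this by minimizing the cost

$$
F(\boldsymbol x)=\frac1{2N}\|\boldsymbol y-\boldsymbol A\boldsymbol x\|^2+\frac1N\sum_{i=1}^NJ(x_i),\qquad J(x)=\lambda\log\Big(1+\frac{|x|}{\varepsilon}\Big). \tag{1}
$$

Decreasing $\varepsilon$ reduces the bias, but eventually makes the proximal operator discontinuous [4]. Adaptive smoothing, introduced by Morita, Ricci-Tersenghi, and Ohzeki [2], takes the smallest $\varepsilon$ that preserves continuity and adds a margin $\Delta\ge0$. Morita and Ohzeki [1] applied it to noisy measurements with $\Delta=10^{-10}$. They found that the mean squared error (MSE) of AMP [5] is predicted well by SE [6].

Agreement in MSE does not imply that the iterates converge, or that SE describes a minimizer of (1). The relevant criterion is the de Almeida–Thouless (AT) condition [8]. Its role in the convergence of message passing was established by Bolthausen [9], and it was derived for nonconvex sparse penalties in [10] and [2]. Vilucchio et al. [11] proved the replica-symmetric formula for nonconvex regression when the proximal operator is Lipschitz and the AT condition holds strictly. Toninelli [12] proved that the analogous formula for the Sherrington–Kirkpatrick model fails beyond the AT line. Message passing with discontinuous thresholding is studied in [13], [14].

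Adaptive smoothing is a borderline case that is not covered by [11]. At $\Delta=0$, the proximal operator grows as a square root, and the integral in the AT condition diverges at every fixed point. However, the divergence is only logarithmic. We therefore ask how much instability adaptive smoothing leaves, and how far the SE fixed point is from anything that a vector in $\mathbb R^N$ can attain.

We answer this question in three steps. First, we show that AMP keeps moving, with mean squared step of order $e^{-4\Gamma}$. Second, we construct vectors that have the predicted MSE and come within order $e^{-5\Gamma}$ of the predicted cost. Third, we prove that no vector does better. To our knowledge, matching bounds on the error of a replica-symmetric prediction have not been obtained before for sparse regression in the unstable phase.

The third step combines several known ideas. We use Gordon's inequality to control empirical distributions, as in [21], and a first-moment count of the Kac–Rice type used in [15]–[17]. The observation that the Hessian of an unstable mean-field solution is governed by a second root of the self-consistency equation is due to Plefka [18]. The additional work is to make these arguments sharp at the exponentially small scale of the singularity.

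## II. Preliminaries

### A. Problem Setting

We use the model of [1]. The entries of $\boldsymbol A$, $\boldsymbol w$, and $\boldsymbol x^0$ are independent, with laws $\mathcal N(0,1/N)$, $\mathcal N(0,\sigma^2)$, and $(1-\rho)\delta_0+\rho\mathcal N(0,1)$, respectively. We assume $\sigma,\rho,\lambda>0$ and let $N\to\infty$ with $M/N\to\alpha>0$.

We write $\mathrm{MSE}(\boldsymbol x)=\|\boldsymbol x-\boldsymbol x^0\|^2/N$, and $\varphi_v$ for the density of $\mathcal N(0,v)$. An overline denotes an average over the $N$ components. "With high probability" means with probability tending to one as $N\to\infty$.

### B. Adaptive Smoothing of the Proximal Operator

Let $a^2$ be the proximal parameter. Adaptive smoothing sets $\varepsilon=a+\Delta$. The proximal operator $S(h)$ minimizes $\frac12(x-h)^2+a^2\log(1+|x|/\varepsilon)$ over $x$. It is odd and vanishes for $|h|\le\theta:=a^2/\varepsilon$. For $h>\theta$, it is the inverse of

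$$
H(x)=x+\frac{a^2}{\varepsilon+x},\qquad H'(x)=\frac{(x+\Delta)(x+\Delta+2a)}{(x+\Delta+a)^2}. \tag{2}
$$

Thus $S$ is locally absolutely continuous for $\Delta\ge0$, and Lipschitz for $\Delta>0$.

### C. Approximate Message Passing and State Evolution

For Lipschitz functions $f_t$, AMP is the iteration

$$
\boldsymbol h^{[t]}=\hat{\boldsymbol x}^{[t]}+\tfrac NM\boldsymbol A^\top\boldsymbol z^{[t]},\quad
\hat{\boldsymbol x}^{[t+1]}=f_t(\boldsymbol h^{[t]}),\quad
\boldsymbol z^{[t+1]}=\boldsymbol y-\boldsymbol A\hat{\boldsymbol x}^{[t+1]}+k_t\boldsymbol z^{[t]}, \tag{3}
$$

with $\boldsymbol z^{[0]}=\boldsymbol y-\boldsymbol A\hat{\boldsymbol x}^{[0]}$. We allow $\hat{\boldsymbol x}^{[0]}$ to be any componentwise affine function of $\boldsymbol x^0$, including $\boldsymbol 0$. We use the large-system Onsager coefficient $k_t=\mathbb Ef_t'(x^0+\tau_tZ_t)/\alpha$, where $\tau_t$ and $Z_t$ are defined next.

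The SE theorem [6], [7] states the following. For fixed $t$, the empirical law of $(x_i^0,h_i^{[0]},\dots,h_i^{[t]})$ converges in probability, together with its second moments, to the law of $(x^0,x^0+\tau_0Z_0,\dots,x^0+\tau_tZ_t)$. The $Z_t$ are jointly Gaussian, standard, and independent of $x^0$. With $\boldsymbol e^{[t]}=\hat{\boldsymbol x}^{[t]}-\boldsymbol x^0$, they satisfy

$$
\alpha\tau_t\tau_{t'}\mathbb E[Z_tZ_{t'}]=\lim_N\frac{\langle\boldsymbol z^{[t]},\boldsymbol z^{[t']}\rangle}M=\sigma^2+\lim_N\frac{\langle\boldsymbol e^{[t]},\boldsymbol e^{[t']}\rangle}N. \tag{4}
$$

(The recursion printed in [1] corresponds to writing the noise variance as $\alpha\sigma^2$.)

Under adaptive smoothing, $f_t$ is $S$ with $a_t^2=(\chi_t+\lambda)/\alpha$, where $\chi_{t+1}=(\chi_t+\lambda)k_t$. Put $h=x^0+\tau Z$ with $Z$ standard Gaussian. A *fixed point* is a pair $(\tau,a)$ such that

$$
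\alpha\tau^2=\sigma^2+E,\qquad E:=\mathbb E(S(h)-x^0)^2,\qquad g:=\frac\lambda{a^2}=\alpha-\mathbb ES'(h). \tag{5}
$$

We fix such a pair, and use its value of $\varepsilon$ in (1). The density of $h$ is $p=(1-\rho)\varphi_{\tau^2}+\rho\varphi_{1+\tau^2}$.

If (3) came to rest at this fixed point, its residual would be $(g/\alpha)\boldsymbol z$. The cost predicted by SE is therefore

$$
F_{\rm SE}=\tfrac12g^2\tau^2+\mathbb EJ(S(h)).
$$

We also use the excess cost in the scalar problem,

$$
D_h(x)=\tfrac g2(x-h)^2+J(x)-\tfrac g2(S(h)-h)^2-J(S(h))\ \ge0 .
$$

## III. Size of the Residual Instability

Define

$$
\Gamma=\frac{g}{a\,p(\theta)},\qquad G_N(r)=\min\{F(\boldsymbol x):|\mathrm{MSE}(\boldsymbol x)-E|\le r\}-F_{\rm SE}.
$$

We restrict the MSE because SE can have several fixed points [2]. The results apply to each of them. Let $Q\ge2$ be such that $\alpha,\rho,\sigma,\tau,a,g,\Gamma\in[1/Q,Q]$. In the following statements, $C$ is a sufficiently large absolute constant.

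**Theorem 1.** *Fix $0<r\le Q^{-C}e^{-3\Gamma}$. The following hold with high probability.*

*(a) If $\Gamma\ge C\log Q$, then $G_N(r)\le Q^{C}e^{-5\Gamma}$.*

*(b) If $0\le\Delta\le Q^{-C}e^{-\Gamma}$, then $G_N(r)\ge Q^{-C}e^{-5\Gamma}$.*

**Theorem 2.** *Let $\Gamma\ge C\log Q$ and $0<\Delta\le Q^{-C}e^{-\Gamma}$. If the SE trajectory $(\tau_t,a_t)$ of AMP with adaptive smoothing converges to $(\tau,a)$, then*

$$
Q^{-C}e^{-4\Gamma}\le\lim_{t\to\infty}\lim_{N\to\infty}\frac1N\|\hat{\boldsymbol x}^{[t+1]}-\hat{\boldsymbol x}^{[t]}\|^2\le Q^{C}e^{-4\Gamma}.
$$

The exponents $5$ and $4$ are thus exact whenever $\Gamma/\log Q\to\infty$.

*Example (small noise).* Fix $\alpha>\rho$, and let $a\to0$ with $\tau=a^{5/4}$ and $0\le\Delta\le a$. We have $\theta/\tau\to\infty$ polynomially fast, and $|h-S(h)|\le\min(a,a^2/|h|)$. These give

$$
E\sim\rho\tau^2,\qquad \mathbb ES'=2\int_0^\infty p(H(x))\,dx\to\rho,\qquad p(\theta)\to\frac{\rho}{\sqrt{2\pi}} .
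$$

Hence (5) defines fixed points with $\sigma^2\sim(\alpha-\rho)\tau^2$ and $\lambda\sim(\alpha-\rho)a^2$, and we may take $Q=a^{-2}$. For $\Delta=0$, the gap in Theorem 1 is

$$
\exp\Big(-(5+o(1))\,\frac{\sqrt{2\pi}\,(\alpha-\rho)^{3/2}}{\rho\sqrt\lambda}\Big).
$$

In the proofs, $X\lesssim Y$ means $X\le Q^cY$ for an absolute constant $c$, and $O_Q(Y)$ denotes a term whose absolute value is $\lesssim Y$. These constants are fixed before $C$. We put

$$
\xi=e^{-\Gamma},\qquad P=a\,p(\theta)=g/\Gamma .
$$

Note that $\log(1/\xi)\le Q$, $p(\theta)\ge Q^{-3}$, $p\le Q$, and $|p'|\le Q^2$.

The AT condition is $\mathbb ES'(h)^2\le\alpha$. The scale $\xi$ comes from its truncated version,

$$
T(u)=\mathbb E\big[S'(h)^2;\,|S(h)|>u\big]-\alpha .
$$

**Lemma 1.** *For $u\ge0$,*

$$
T(u)\le P\Big[\log\Big(1+\frac{2a}{u+\Delta}\Big)-\Gamma\Big]. \tag{6}
$$

*If $\Gamma\ge4$, then $T(u_+)\le-3P$ for $u_+=400a\xi$. If $\Delta\le u_-:=Q^{-13}\xi$, then $T(u_-)\ge2P$.*

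*Proof.* Substituting $h=H(x)$ and using $\alpha=g+\mathbb ES'$ gives

$$
T(u)=\int_u^\infty\frac{2a^2p(H(x))}{(x+\Delta)(x+\Delta+2a)}\,dx-2\int_0^up(H(x))\,dx-P\Gamma .
$$

Since $p(H(x))\le p(\theta)$, we obtain (6), which implies the claim about $u_+$.

We also have $p(H(x))\ge p(\theta)(1-Q^5x)$. For $x,\Delta\le Q^{-6}$, the first integrand is therefore at least $P/(x+\Delta)-2PQ^5$. Integrating up to $Q^{-6}$ gives

$$
T(u_-)\ge P\Big[\log\frac{Q^{-6}}{2u_-}-\Gamma-2\Big]\ge2P. \qquad\blacksquare
$$

By (6), the AT condition holds as soon as

$$
\Delta\ge\Delta_*:=\frac{2a}{e^\Gamma-1},\qquad\text{that is,}\qquad\varepsilon\ge a\coth(\Gamma/2). \tag{7}
$$

## IV. Motion of AMP and the Upper Bound on the Cost

### A. Correlation of Successive Iterates

Let $h_c=x^0+\tau Z'$, where $Z'$ is standard Gaussian and has correlation $c$ with $Z$. The next lemma adapts the argument of [9].

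**Lemma 2.** *Let $f_t$ and $f$ be nondecreasing, nonconstant, and Lipschitz. Suppose that $\tau_t\to\tau$ and $f_t(x^0+\tau_tZ)\to f(h)$ in $L^2$. Then $c_t=\mathbb E[Z_tZ_{t+1}]$ converges to the smallest fixed point $c_*\in[0,1]$ of*

$$
\mathcal C(c)=\frac{\sigma^2+\mathbb E[(f(h)-x^0)(f(h_c)-x^0)]}{\alpha\tau^2}.
$$

*Moreover, $c_*=1$ if and only if $\mathbb Ef'(h)^2\le\alpha$.*

*Proof.* Hermite expansion in $Z$ shows that $\mathcal C$ is a probability generating function with $\mathcal C(0)>0$. Its derivative is $\mathbb E[f'(h)f'(h_c)]/\alpha\ge0$. This proves the last claim, and shows that the only fixed points in $[-1,1]$ are $c_*$ and $1$.

By (4), $c_{t+1}=\mathcal C(c_t)+o(1)$. Since $\mathcal C$ is monotone, both $\liminf c_t$ and $\limsup c_t$ are fixed points. It remains to exclude the value $1$ when $c_*<1$.

Let $\mathcal C_t$ be the generating function formed from $(f_t,\tau_t)$, normalized by $\mathcal C_t(1)=1$. The Cauchy–Schwarz inequality for the Hermite coefficients gives

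$$
|c_{t+1}|\le\max\{\mathcal C_t(|c_t|),\mathcal C_{t+1}(|c_t|)\}.
$$

The initial error is a function of $x^0$ and the next error is not. Hence $|c_0|<1$, and then $|c_t|<1$ for all $t$.

Fix $c'\in(c_*,1)$, so that $\mathcal C_t(c')\to\mathcal C(c')<c'$. For large $t$, convexity makes $1-|c_t|$ grow by a fixed factor while $|c_t|\ge c'$. Monotonicity then keeps $|c_t|$ in $[0,c']$. $\blacksquare$

By (4), the limiting mean squared step of AMP is $2\alpha\tau^2(1-c_*)$. In particular, it vanishes under (7).

*Proof of Theorem 2.* Apply Lemma 2 with $f=S$. By Lemma 1, $v:=1-c_*>0$. Put $\mathcal V_f(c)=\mathbb E(f(h)-f(h_c))^2$. The fixed-point equation is then $\mathcal V_S(c_*)=2\alpha\tau^2v$.

We use two facts, valid for $c\in[0,1]$:

$$
\mathcal V_f(c)=2\tau^2\int_c^1\Big(\mathbb Ef'(h)^2-\tfrac12\mathcal V_{f'}(c')\Big)dc',\qquad
\mathcal V_\phi(c)\le\mathrm{TV}(\phi)^2\sqrt{2(1-c)}. \tag{8}
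$$

The first holds for Lipschitz $f$ by Gaussian interpolation. In the second, $\mathrm{TV}$ is total variation. To prove it, note that the midpoint of $h$ and $h_c$ is independent of their difference and has density at most $1/\tau$. Any given point therefore lies between them with probability at most $\sqrt{2(1-c)}$.

Write $S=S_1+S_2$, where $S_1$ is $S$ clipped to $[-u,u]$. Both parts are nondecreasing, and

$$
\mathrm{TV}(S_1)=2u,\qquad\mathbb ES_2'(h)^2=\alpha+T(u),\qquad\mathrm{TV}(S_2')\le4/H'(u).
$$

For $u=u_+$, Minkowski's inequality and (8) give

$$
\sqrt{2\alpha\tau^2v}\le\sqrt{2(\alpha-3P)\tau^2v}+O_Q(\xi v^{1/4}),
$$

so $v\lesssim\xi^4$. For $u=u_-$, the inequality $\mathcal V_S\ge\mathcal V_{S_2}$ and (8) give

$$
\alpha\ge\alpha+2P-O_Q(\sqrt v/\xi^2),
$$

so $v\gtrsim\xi^4$. $\blacksquare$

### B. Local Modification of the Proximal Operator

Let $f$ be nondecreasing, nonconstant, and Lipschitz, with

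$$
\mathbb E(f(h)-x^0)^2=E,\qquad\mathbb Ef'(h)^2\le\alpha. \tag{9}
$$

Run (3) with $f_t=f$ from $\hat{\boldsymbol x}^{[0]}=\boldsymbol x^0+\sqrt E\,\boldsymbol 1$. This initialization uses the true signal, which is permitted in an existence proof.

Every iterate has limiting MSE $E$, and $c_*=1$ by Lemma 2. By (3) and (4), the cost tends to $\frac12\tau^2(\alpha-\mathbb Ef')^2+\mathbb EJ(f(h))$ as $N\to\infty$ and then $t\to\infty$. Stein's identity and (9) show that this limit equals

$$
F_{\rm SE}+\mathbb ED_h(f(h))+\tfrac12\tau^2\big(\mathbb E[f'(h)-S'(h)]\big)^2. \tag{10}
$$

*Proof of Theorem 1(a).* If $\Delta\ge\Delta_*$, take $f=S$. Otherwise, put $u=u_+$ and $\eta=H(u)-\theta$. Then $\Delta\le u/100$ and $u\le a/1000$. From (2),

$$
H(x)-\theta=\frac{x(x+\Delta')}{\varepsilon+x},\qquad\Delta'=\frac{\Delta(\varepsilon+a)}\varepsilon\le2\Delta .
$$

It follows that

$$
\frac{u^2}{\varepsilon+u}\le\eta\lesssim\xi^2,\qquad0.65\,\eta u\le\int_\theta^{\theta+\eta}S(h)\,dh\le0.67\,\eta u. \tag{11}
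$$

For $\omega\in[0,1]$, define an odd function $f_\omega$ as follows. On $[\theta-\omega\eta,\theta+\eta]$, it increases linearly from $0$ to $u$. Elsewhere on $[0,\infty)$, it equals $S$. On this window, $p=(1+O_Q(\xi))p(\theta)$. Therefore

$$
\mathbb Ef_\omega'(h)^2\le\alpha+T(u)+2(1+O_Q(\xi))\,p(\theta)\,\frac{u^2}\eta\le\alpha .
$$

We next choose $\omega$ to preserve the MSE. With $m(h)=\mathbb E[x^0\mid h]$,

$$
\mathbb E(f_\omega(h)-x^0)^2-E=-2\int_{\theta-\eta}^{\theta+\eta}(f_\omega-S)(2m-f_\omega-S)\,p\,dh. \tag{12}
$$

Here $m(h)p(h)=\rho h\varphi_{1+\tau^2}(h)/(1+\tau^2)$. Since $\varphi_{1+\tau^2}\ge\tau p/\sqrt{1+\tau^2}$, we have $m(\theta)p(\theta)\gtrsim1$. The weight $(2m-f_\omega-S)p$ is thus a positive constant, up to a factor $1+O_Q(\xi)$.

By (11), the integrals over the window satisfy

$$
\int(f_0-S)\le-0.15\,\eta u,\qquad\int(f_1-S)\ge0.33\,\eta u,\qquad\int|f_\omega-S|\le2\eta u .
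$$

Hence (12) changes sign on $[0,1]$, and some $f=f_\omega$ satisfies (9).

For $h$ in the window and $0<x\le u$, we have $|D_h'(x)|=g|H(x)-h|\le2g\eta$. The window has probability $\lesssim\eta$, so

$$
\mathbb ED_h(f(h))\lesssim\eta^2u\lesssim\xi^5 .
$$

Finally, $|\mathbb E[f'-S']|=|\int(f-S)p'|\lesssim\eta u\lesssim\xi^3$. Substituting these bounds in (10) proves the claim. $\blacksquare$

## V. Lower Bound on the Cost

Throughout this section, $\Delta\le u_-$. We show that any vector whose cost is too low has nearly the distribution predicted by SE, down to the scale $\xi$. This makes its Hessian determinant too small for a minimizer to exist. We write

$$
\psi(\gamma)=\gamma-\alpha-\alpha\log(\gamma/\alpha)\ \ge0 .
$$

### A. A Uniform Bound on Determinants

**Lemma 3.** *Fix $\epsilon,\epsilon'>0$. With high probability, the following holds simultaneously for all $I\subset\{1,\dots,N\}$ and all $\gamma,d_i\in[\epsilon,1/\epsilon]$ such that*

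$$
\frac1N\sum_{i\in I}\frac1{d_i}\le\frac\alpha\gamma-1-\epsilon. \tag{13}
$$

*Let $\boldsymbol K=\boldsymbol A_I^\top\boldsymbol A_I+\operatorname{diag}(d_i-\gamma)$. If $\|\boldsymbol B\|\le1/\epsilon$ and $0\preceq\boldsymbol B\preceq\boldsymbol K+\boldsymbol u\boldsymbol u^\top$ for some vector $\boldsymbol u$, then*

$$
\log\det\boldsymbol B\le\sum_{i\in I}\log d_i+N\psi(\gamma)+N\epsilon'.
$$

*Proof.* Put $\epsilon_0=\epsilon^3/\alpha$ and $\Lambda=\sum_j\log\max(\lambda_j(\boldsymbol K),\epsilon_0)$. Eigenvalue interlacing gives $\log\det\boldsymbol B\le\Lambda+O(1)$.

We obtain uniformity from concentration, as in [22]. Replace $\boldsymbol A$ by its Frobenius projection onto the convex set $\{\|\boldsymbol A\|\le2+\sqrt\alpha\}$. With high probability, this changes nothing. Now $\Lambda$ is $O(\sqrt N)$-Lipschitz in $\boldsymbol A$, so a deviation of order $N$ from its mean has probability $e^{-\Omega(N^2)}$. Also, $\Lambda/N$ is Lipschitz in $(d,\gamma)$ in the maximum norm, and the admissible triples $(I,d,\gamma)$ have nets of size $e^{O(N)}$.

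It therefore suffices to bound $\mathbb E\Lambda/N$ along deterministic sequences. Passing to a subsequence, assume that $\gamma$ converges and that $N^{-1}\sum_{i\in I}\delta_{d_i}\to\pi$. The case $\pi=0$ follows from $\psi\ge0$.

By the Marchenko–Pastur theorem [23], $N^{-1}\sum_j\delta_{\lambda_j(\boldsymbol K)}$ converges to a measure $\hat\pi$. Its Stieltjes transform $\mathsf m(z)=\int(x-z)^{-1}\hat\pi(dx)$ satisfies

$$
\mathsf m(z)=\int\frac{\pi(dx)}{x-\gamma-z+\alpha/(1+\mathsf m(z))}.
$$

For $\omega\ge0$, define

$$
X(\omega)=\int\frac{\pi(dx)}{x+\omega},\qquad Y(\omega)=\gamma+\omega-\frac\alpha{1+X(\omega)}.
$$

Then $\mathsf m(-Y(\omega))=X(\omega)$ for large $\omega$.

The Cauchy–Schwarz inequality gives $2X'^2\le XX''$, so $Y$ is convex. Condition (13) gives $Y(0)\le-\epsilon_0$. Thus $Y$ has an increasing real-analytic inverse on $(-\epsilon_0,\infty)$, and $\mathsf m$ continues analytically along $(-\infty,\epsilon_0)$. The Stieltjes transform of a positive measure is singular at the left end of its support. Hence $\hat\pi$ is supported in $[\epsilon_0,\infty)$.

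Whenever $Y(\omega)>-\epsilon_0$,

$$
\int\log(x+Y(\omega))\,\hat\pi(dx)=\int\log(x+\omega)\,\pi(dx)+\psi(\gamma+\omega-Y(\omega)).
$$

Indeed, both sides have derivative $XY'$, and their difference vanishes at infinity.

Let $\omega_0$ be the zero of $Y$, and put $\Phi(\omega)=\int\log(x+\omega)\,\pi(dx)+\psi(\gamma+\omega)$. The last identity gives $\lim\mathbb E\Lambda/N=\Phi(\omega_0)$. On $[0,\omega_0]$, we have $\Phi'=(1+X)Y/(\gamma+\omega)\le0$. The limit is therefore at most $\Phi(0)$, as required. $\blacksquare$

### B. Distribution of Low-Cost Vectors

For $x\ne0$, let $\kappa(x)=g+J''(x)=gH'(|x|)$. By (2),

$$
\min(1,|x|+\Delta)\lesssim\kappa(x)\lesssim\min(1,|x|+\Delta). \tag{14}
$$

Put $U=S'(h)/g$. It equals $1/\kappa(S(h))$ when $S(h)\ne0$, and $\mathbb EU=\alpha/g-1$ by (5). Define

$$
\Theta(\nu)=\frac\alpha{g+\nu}-1-\mathbb E\frac U{1+\nu U}
=\nu\Big[\mathbb E\frac{U^2}{1+\nu U}-\frac\alpha{g(g+\nu)}\Big].
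$$

We have $U\lesssim1/\xi$ on $\{|S|>u_-\}$, and $T(u_-)\ge2P$. We can therefore fix $\nu=Q^{-c_1}\xi$, with $c_1$ a large absolute constant, so that $\Theta(\nu')\ge P\nu'/g^2$ for $0<\nu'\le\nu$. Consequently,

$$
\Theta(\nu)\gtrsim\nu,\qquad
\Sigma:=\int_0^\nu\Theta=\psi(g)-\psi(g+\nu)-\mathbb E\log(1+\nu U)\gtrsim\nu^2. \tag{15}
$$

We use three further scales,

$$
\beta=Q^{-c_2}\nu^2,\qquad\zeta=Q^{-c_3}\nu^2,\qquad\delta=Q^{-c_4}\nu^5 .
$$

The large absolute constants $c_2,c_3,c_4$ are chosen in this order. For $x\ne0$, set

$$
W(x)=\kappa(x)+\frac\beta{|x|},\qquad\phi_1=\frac\nu{W+\nu},\qquad\phi_2=\log\Big(1+\frac\nu W\Big),
$$

and let $\phi_j(0)=0$. The term $\beta/|x|$ makes $\phi_j$ continuous at zero. It is needed because the cost does not control the number of extremely small nonzero components.

For a vector $\boldsymbol x$, write

$$
\boldsymbol e=\boldsymbol x-\boldsymbol x^0,\qquad s=\sqrt{\sigma^2+\|\boldsymbol e\|^2/N},\qquad b=\|\boldsymbol y-\boldsymbol A\boldsymbol x\|/\sqrt N .
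$$

The values predicted by SE are $s_*=\sqrt\alpha\,\tau$ and $b_*=g\tau$. We replace the MSE constraint by a penalty, and work with

$$
\widetilde F=F+g(s-s_*)^2 .
$$

**Lemma 4.** *Given $c_2$ and $c_3$, let $c_4$ be sufficiently large. With high probability, every $\boldsymbol x$ with $\widetilde F(\boldsymbol x)\le F_{\rm SE}+2\delta$ satisfies*

$$
|b-b_*|\le\zeta,\qquad|s-s_*|\le\zeta,\qquad\overline{\phi_j(\boldsymbol x)}\le\mathbb E\phi_j(S(h))+\zeta\quad(j=1,2). \tag{16}
$$

*Proof.* **Step 1: the test functions.** For $x>0$, we have $|\phi_j'|\le\nu(\kappa'+\beta/x^2)/W^2$, and

$$
\kappa'\lesssim(1+x)^{-3},\qquad W\gtrsim\min(1,x+\nu),\qquad xW\gtrsim\nu(x+\nu).
$$

These bounds give $|\phi_j'|\lesssim\nu/(x+\nu)^2$. Integrating and using evenness, we obtain

$$
|\phi_j(x)-\phi_j(x')|\lesssim d(x,x'):=\frac{|x-x'|}{\nu+|x|+|x'|}. \tag{17}
$$

**Step 2: the scalar cost.** Let $V(h)=\sup_{x\ne S(h)}d(x,S(h))^2/D_h(x)$. We claim that

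$$
\mathbb EV(h)\lesssim1/\nu. \tag{18}
$$

The function $D_h$ is convex, is minimized at $S=S(h)$, and has second derivative $\kappa$ away from zero. On at least half of the segment from $S$ to $x$, the argument has absolute value at least $(|x|+|S|)/8$. Taylor's formula and (14) give

$$
D_h(x)\gtrsim(x-S)^2\min(1,|x|+|S|+\Delta). \tag{19}
$$

For $|h|>\theta$, this yields $V(h)\lesssim S'(h)/(\nu+|S(h)|)^2$. This region contributes $\lesssim\int_0^\infty(\nu+x)^{-2}dx=1/\nu$ to the expectation.

For $q=\theta-|h|>0$, we also have $D_h(x)\ge gq|x|$. Combining this with (19) gives $D_h(x)\gtrsim\sqrt q\,x^2$. Since $d(x,0)^2\le\min(|x|/\nu,x^2/\nu^2)$,

$$
V(h)\lesssim\min\Big(\frac1{\nu q},\frac1{\nu^2\sqrt q}\Big).
$$

Splitting the integral at $q=\nu^2$ and using $\log(1/\nu)\lesssim1$ proves (18).

**Step 3: Gaussian comparison.** We use Gordon's inequality [19], [20] in the following form. Let the matrix $\boldsymbol G$ and the vectors $\boldsymbol Z',\boldsymbol Z$ have independent standard Gaussian entries. For a compact set $\mathcal X$, a continuous function $\Xi$, and any real $\ell$,

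$$
\mathbb P\Big(\min_{\boldsymbol u\in\mathcal X}\big[\|\boldsymbol G\boldsymbol u\|+\Xi(\boldsymbol u)\big]<\ell\Big)\le2\,\mathbb P\Big(\min_{\boldsymbol u\in\mathcal X}\big[\|\boldsymbol Z'\|\|\boldsymbol u\|-\langle\boldsymbol Z,\boldsymbol u\rangle+\Xi(\boldsymbol u)\big]\le\ell\Big).
$$

Condition on $\boldsymbol x^0$, and take $\boldsymbol G=[\sqrt N\boldsymbol A,\boldsymbol w/\sigma]$ and $\boldsymbol u=(\boldsymbol e,-\sigma\sqrt N)$. Since $F\ge0$, we may restrict to the compact set $g(s-s_*)^2\le F_{\rm SE}+1$. The comparison replaces $b$ by $\sqrt\alpha\,s-\overline{Ze}+o(1)$, uniformly on this set.

Put $h_i=x_i^0+\tau Z_i$. We apply the comparison to

$$
\widetilde F-\tfrac12(b-b_*)^2=b_*b-\tfrac12b_*^2+\overline{J(\boldsymbol x)}+g(s-s_*)^2 .
$$

We have $b_*\sqrt\alpha\,s=\frac g2[s^2+s_*^2-(s-s_*)^2]$. After completing squares, the comparison expression is

$$
F_{\rm SE}+\overline{D_{h_i}(x_i)}+\tfrac g2(s-s_*)^2+o(1).
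$$

The constant is identified by substituting $x_i=S(h_i)$, for which $\sqrt\alpha\,s-\overline{Ze}\to b_*$ by (5).

By (17) and the Cauchy–Schwarz inequality,

$$
\Big(\overline{\phi_j(\boldsymbol x)}-\overline{\phi_j(S(\boldsymbol h))}\Big)^2\lesssim\overline{V(h_i)}\cdot\overline{D_{h_i}(x_i)} .
$$

We now use (18) and the law of large numbers, and include the deviation terms in $\Xi$. With high probability, uniformly on the compact set,

$$
\widetilde F-F_{\rm SE}\ge\tfrac12(b-b_*)^2+\tfrac g2(s-s_*)^2+Q^{-c}\nu\max_j\Big(\overline{\phi_j(\boldsymbol x)}-\mathbb E\phi_j(S(h))\Big)^2-\delta ,
$$

where $c$ does not depend on $c_4$. Since $\nu\zeta^2=Q^{-2c_3}\nu^5$, this proves (16) for large $c_4$. $\blacksquare$

### C. Counting Minimizers

*Proof of Theorem 1(b).* On the set that defines $G_N(r)$, we have $g(s-s_*)^2\le gr^2/s_*^2\le\delta/2$. Since $\delta\gtrsim\xi^5$, it suffices to show that $\min\widetilde F>F_{\rm SE}+\delta$ with high probability.

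Let $\mathcal B$ be the event that $\min\widetilde F\le F_{\rm SE}+\delta$, that $\|\boldsymbol A\|\le2+\sqrt\alpha$, and that the conclusions of Lemmas 3 and 4 hold. In Lemma 3 we take $\epsilon'=\zeta$ and a sufficiently small $\epsilon$, independent of $N$. We prove that $\mathbb P(\mathcal B)\to0$.

**Step 1: a random tilt.** Let $\boldsymbol q\sim\mathcal N(0,N^{-2}\boldsymbol I)$ have density $\varrho$, and minimize $N\widetilde F(\boldsymbol x)-\langle\boldsymbol q,\boldsymbol x\rangle$. Recall that $\widetilde F\ge g(s-s_*)^2$. On $\mathcal B$, for large $N$ and $\|\boldsymbol q\|\le2/\sqrt N$, a minimizer therefore exists and has $\widetilde F\le F_{\rm SE}+2\delta$. In particular, it satisfies (16).

Let $I$ be its support, and put $\mu=2g(1-s_*/s)=O_Q(\zeta)$. The first-order condition is

$$
\boldsymbol q=\boldsymbol R:=\boldsymbol v-\boldsymbol A^\top(\boldsymbol y-\boldsymbol A\boldsymbol x)+\mu\boldsymbol e ,
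$$

where $v_i=J'(x_i)$ on $I$ and $|v_i|\le g\theta$ off $I$. The second-order condition is

$$
\boldsymbol B:=\boldsymbol A_I^\top\boldsymbol A_I+\operatorname{diag}(\kappa(x_i)-g+\mu)+\frac{2gs_*}{Ns^3}\boldsymbol e_I\boldsymbol e_I^\top\succeq0 .
$$

For fixed $I$, the map $(\boldsymbol x_I,\boldsymbol v_{I^c})\mapsto\boldsymbol R$ is smooth. Its Jacobian is block triangular, with determinant $\det\boldsymbol B$. The images of these maps cover the ball $\|\boldsymbol q\|\le2/\sqrt N$. On $\mathcal B$, the area formula thus gives

$$
\frac12\le\sum_I\int\mathbb I\{(16),\ \boldsymbol B\succeq0\}\,\det\boldsymbol B\ \varrho(\boldsymbol R)\,d\boldsymbol x_I\,d\boldsymbol v_{I^c}. \tag{20}
$$

**Step 2: the determinant.** On the domain of (20), $\|\boldsymbol B\|\le L$ for a deterministic $L$ with $1\le L\lesssim1$. Put

$$
I'=\{i\in I:W(x_i)\le L\},\qquad d_i=W(x_i)+\nu,\qquad\gamma=g+\nu-\mu .
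$$

Since $W\ge\kappa$, (15) and (16) give, for large $c_3$,

$$
\frac1N\sum_{i\in I'}\frac1{d_i}\le\mathbb E\frac U{1+\nu U}+\frac\zeta\nu\le\frac\alpha\gamma-1-\frac{\Theta(\nu)}2 .
$$

Also, $\kappa(x_i)-g+\mu\le d_i-\gamma$. Lemma 3 therefore applies to the principal submatrix of $\boldsymbol B$ on $I'$. By Fischer's inequality, each remaining index contributes a factor of at most $L$.

We have $d_i=W(x_i)e^{\phi_2(x_i)}$ and $\overline{\phi_2(\boldsymbol x)}\le\mathbb E\log(1+\nu U)+\zeta$. Using (15), we conclude that

$$
\det\boldsymbol B\le e^{N[\psi(g)-\Sigma+O_Q(\zeta)]}\prod_{i\in I}\min(W(x_i),L). \tag{21}
$$

This bound does not depend on $\boldsymbol A$ or $\boldsymbol w$.

**Step 3: the Gaussian factor.** Fix $\boldsymbol x^0$, $\boldsymbol x$, and $\boldsymbol v$, with $|s-s_*|\le\zeta$. The residual $\boldsymbol y-\boldsymbol A\boldsymbol x$ has law $\mathcal N(0,s^2\boldsymbol I)$. Given the residual,

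$$
\boldsymbol A^\top(\boldsymbol y-\boldsymbol A\boldsymbol x)\sim\mathcal N\Big(-\frac{b^2}{s^2}\boldsymbol e,\ b^2\boldsymbol\Pi\Big),\qquad\boldsymbol\Pi=\boldsymbol I-\frac{\boldsymbol e\boldsymbol e^\top}{Ns^2}.
$$

The conditional mean of $\varrho(\boldsymbol R)$ is thus the density of $\mathcal N(0,b^2\boldsymbol\Pi+N^{-2}\boldsymbol I)$ at the point $\boldsymbol u=\boldsymbol v+(\mu+b^2/s^2)\boldsymbol e$.

Suppose that $|b-b_*|\le\zeta$, and put $b_+=b_*+2\zeta$. For large $N$, this covariance lies between $(b_*-\zeta)^2\boldsymbol\Pi$ and $b_+^2\boldsymbol\Pi$. Moreover, $\det\boldsymbol\Pi=\sigma^2/s^2$, and for every real $\omega$,

$$
\boldsymbol u^\top\boldsymbol\Pi^{-1}\boldsymbol u=\|\boldsymbol u\|^2+\frac{\langle\boldsymbol u,\boldsymbol e\rangle^2}{N\sigma^2}\ge\|\boldsymbol u+\omega\boldsymbol e\|^2-N\omega^2s^2 .
$$

Choose $\omega=g-\mu-b^2/s^2=g-g^2/\alpha+O_Q(\zeta)$. The density is then at most

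$$
\exp\Big(N\Big[\frac{(\alpha-g)^2}{2\alpha}+O_Q(\zeta)\Big]\Big)\prod_{i=1}^N\varphi_{b_+^2}(v_i+ge_i).
$$

The variable $Nb^2/s^2$ is chi-squared with $M$ degrees of freedom. Chernoff's bound gives

$$
\mathbb P(|b-b_*|\le\zeta)\le\exp\big(N\big[-\tfrac12\psi(g^2/\alpha)+O_Q(\zeta)\big]\big).
$$

Since $(\alpha-g)^2/(2\alpha)-\frac12\psi(g^2/\alpha)=-\psi(g)$, we obtain

$$
\mathbb E\big[\mathbb I\{|b-b_*|\le\zeta\}\,\varrho(\boldsymbol R)\big]\le e^{N[-\psi(g)+O_Q(\zeta)]}\prod_{i=1}^N\varphi_{b_+^2}(v_i+ge_i). \tag{22}
$$

**Step 4: integration.** Insert (21) in (20), discard all indicators except those on $b$ and $s$, and take expectations using (22). The terms $\psi(g)$ cancel. The sum over $I$ factorizes, and the $i$-th factor is

$$
\int_{-g\theta}^{g\theta}\varphi_{b_+^2}(v-gx_i^0)\,dv+\int_{x\ne0}\min(W(x),L)\,\varphi_{b_+^2}\big(J'(x)+gx-gx_i^0\big)\,dx .
$$

Use $\min(W,L)\le\kappa+\min(\beta/|x|,L)$. The map $x\mapsto J'(x)+gx$ has derivative $\kappa$, and is a bijection from $\mathbb R\setminus\{0\}$ onto the complement of $[-g\theta,g\theta]$. The first integral and the contribution of $\kappa$ therefore add up to exactly one.

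The remaining contribution is $\lesssim\beta\log(1/\beta)$, uniformly in $x_i^0$. For $|x|\le1$, this follows by bounding the Gaussian density by its maximum. For $|x|>1$, it follows from $\beta/|x|\lesssim\beta\kappa(x)$. Hence

$$
\mathbb P(\mathcal B)\le2\exp\Big(N\big[-\Sigma+O_Q(\beta\log(1/\beta))+O_Q(\zeta)\big]\Big).
$$

The implied exponents do not depend on $c_2$ or $c_3$. Since $\Sigma\gtrsim\nu^2$ and $\log(1/\nu)\lesssim1$, we can choose $c_2$ and $c_3$ so that each error term is at most $\Sigma/4$. Then $\mathbb P(\mathcal B)\le2e^{-N\Sigma/2}\to0$. $\blacksquare$

## VI. Discussion and Future Work

The three exponents have a common origin. The AT condition fails because of the components of size below $\xi=e^{-\Gamma}$. By the square-root singularity, their effective observations lie within order $\xi^2$ of the threshold. AMP smooths this window by fluctuating on the same scale, which gives a squared step of order $\xi^4$. A minimizer only needs to rearrange a fraction $\xi^2$ of the components at a cost $\xi^3$ each, which gives $\xi^5$.

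These results are consistent with the agreement in MSE reported in [1], but they limit its interpretation. At $\Delta=0$, Theorem 1(b) applies to every fixed point. No damping schedule and no other solver can then return a vector with both the predicted MSE and the predicted cost. If the global minimizer does have the predicted MSE, Theorem 1 gives the error in the predicted minimum of (1).

The rule $\varepsilon=a\coth(\Gamma/2)$ in (7) removes the instability, and differs from adaptive smoothing by an exponentially small amount when $\Gamma$ is large. For $a$ of order one, the margin $10^{-10}$ meets this rule only when $\Gamma$ exceeds about $23$.

We have not determined the polynomial prefactors, or the gap when $\Delta$ is within a polynomial factor of $\Delta_*$. Other open cases are noiseless measurements, and the alternating direction method of multipliers in [1], whose choice of $\varepsilon$ can lie in the discontinuous regime of the effective scalar problem.

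## References

[1] K. Morita and M. Ohzeki, "Sparse signal recovery using log-sum regularization and adaptive smoothing," arXiv:2605.10626, 2026.

[2] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511, 2026.

[3] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[4] A. Prater-Bennette, L. Shen, and E. E. Tripp, "The proximity operator of the log-sum penalty," *J. Sci. Comput.*, vol. 93, 2022.

[5] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[6] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

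[7] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, 2020.

[8] J. R. L. de Almeida and D. J. Thouless, "Stability of the Sherrington–Kirkpatrick solution of a spin glass model," *J. Phys. A*, vol. 11, 1978.

[9] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[10] A. Sakata and Y. Xu, "Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis," *J. Stat. Mech.*, 2018.

[11] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, "Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula," arXiv:2502.20003, 2025.

[12] F. L. Toninelli, "About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model," *Europhys. Lett.*, vol. 60, 2002.

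[13] K. R. R. Ranasinghe, T. Takahashi, and G. T. F. de Abreu, "On the state evolution of approximate message passing with discontinuous denoisers," arXiv:2610.08256, 2026.

[14] S. X. Liu, T. Adhikari, and P. Pandit, "Precise asymptotics of non-convex M-estimators," arXiv:2611.30798, 2026.

[15] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv:2502.01953, 2025.

[16] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969, 2026.

[17] A. Maillard, T. Bonnaire, and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval," arXiv:2602.17779, 2026.

[18] T. Plefka, "Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model," *J. Phys. A*, vol. 15, 1982; "Modified TAP equations for the SK spin glass," *Europhys. Lett.*, vol. 58, 2002.

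[19] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[20] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[21] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, 2021.

[22] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, vol. 5, 2000.

[23] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.*, vol. 1, 1967.
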